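# Dynamic heterogeneity in networks with arbitrary static structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-way heterogeneity model of Jiang, Leng, Yan, Yao and Yu gives each node of a dynamic network a static parameter and a dynamic parameter. We ask whether the dynamic parameters can be estimated when the static part of the model is dropped, so that every pair of nodes has its own unknown edge probability. With two snapshots they cannot. With three or more, they are recovered by a convex program with no tuning parameter. For networks that are not nearly bipartite, we determine the minimax rate in the $\ell_\infty$ norm, up to constants, in terms of the number of nodes, the number of snapshots, the degree and the level of persistence. If the observation window is at least as long as the lifetime of a tie, knowing the static structure would not improve the rate. For shorter windows, ignorance of it costs the square root of the ratio of lifetime to window length, and no estimator avoids this loss. The proofs rest on an entrywise expansion for the scaling of sparse random matrices.

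**Keywords:** Dynamic networks, Incidental parameters, Matrix scaling, Minimax rate, State dependence.

## 1 Introduction

Ties in a network tend to recur from one snapshot to the next, for two different reasons. A pair may be well matched, so that it is likely to be linked at any time. Or a tie, once formed, may tend to be retained. In the econometric literature these explanations are known as heterogeneity and state dependence [10].

Jiang, Leng, Yan, Yao and Yu [11] model both at the level of nodes. Their two-way heterogeneity model (TWHM) is an autoregressive network [12] whose stationary law is the $\beta$-model [3]. A second vector of parameters, the dynamic heterogeneity, measures how strongly each node retains its ties. With $p$ nodes and $n$ transitions, they show that a local maximizer of the non-concave likelihood is uniformly consistent as $np\to\infty$, even for fixed $n$.

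The meaning of the fitted dynamic parameters depends on the $\beta$-model being correct. Communities and other omitted pair effects can be reported as persistence, however many snapshots are observed (Proposition 1). Recent work enriches the pair structure with covariates and low-rank latent terms [13, 17]. The error bounds in [13] contain the bias of pairwise initial estimators, and those in [17] require $n\to\infty$. Unrestricted pair effects are allowed in [6, 8], where the targets are finitely many coefficients common to all nodes. The conditional likelihood of [6], for a logit model, uses four snapshots.

We ask whether the $p$ dynamic parameters of TWHM can be estimated with no model for the static structure. There are then $\binom p2$ nuisance parameters, and for fixed $n$ none of them can be estimated consistently. To our knowledge this question has not been studied. Our contributions are as follows.

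- Three snapshots are necessary and sufficient. For every $n\ge2$ we give an estimator that minimizes an explicit convex function. Its error bound is non-asymptotic and needs no mixing condition. For fixed $n$ it also yields confidence intervals for individual nodes.

- We find the minimax rate. If degrees are at least of order $d$ and the retention odds are of order $\tau$, it is
$$\frac{1+\tau}{\tau}\sqrt{\frac{\log p}{d}}\;\max\left\{\sqrt{\frac{1+\tau}{n}},\ \frac{1+\tau}{n}\right\}.$$
The same estimator attains both branches without knowing $d$ or $\tau$. The first branch cannot be improved even if the static structure is known. The second is caused by not knowing it.

- The result is also new within TWHM. For bounded dynamic parameters, the bound in [11] gives consistency at densities above $(np)^{-1/4}$. Ours does so at densities above $\log p/(np)$.

- We prove an entrywise expansion for the scaling factors of a random matrix that may be sparse and inhomogeneous, and whose target row sums depend on the matrix itself.

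The cancellation behind the estimator is known for a single binary panel. One edge of TWHM belongs to the exponential class of Al-Sadoon, Li and Pesaran [1], who derived moment conditions free of the fixed effect and used them to estimate common coefficients. Differencing against future observations is due to Arellano and Bover [2]. We need a combination of such moments whose fluctuations are controlled by its mean, uniformly over all edge probabilities, persistence levels and values of $n$. Lemma 3 provides it.

Section 2 defines the model. Section 3 presents the estimator with upper and lower bounds, and Section 4 states the scaling result. Section 5 discusses limitations. The proofs are in Appendix A.

## 2 The Model with Unrestricted Static Heterogeneity

We observe undirected networks $\mathbf X^0,\dots,\mathbf X^n$ without self-loops on $p\ge3$ nodes. All arrays indexed by pairs are symmetric, with zero diagonal.

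**Definition 1.** Let $\boldsymbol\beta\in\mathbb R^p$ and $b_{ij}=e^{\beta_i+\beta_j}$, and let $\mathbf a=(a_{ij})$ have arbitrary entries in $[0,\infty]$. Under $P_{\mathbf a,\boldsymbol\beta}$,
$$X^t_{ij}=I(\varepsilon^t_{ij}=0)+X^{t-1}_{ij}I(\varepsilon^t_{ij}=1),\qquad i<j,$$
where $\varepsilon^t_{ij}$ takes the values $0,1,-1$ with probabilities
$$(\alpha_{ij},\rho_{ij},\lambda_{ij})=\frac{(a_{ij},\,b_{ij},\,1)}{1+a_{ij}+b_{ij}},$$
and $X^0_{ij}$ is Bernoulli with mean $\pi_{ij}=a_{ij}/(1+a_{ij})$. All innovations and initial values are independent.

Each edge is a stationary Markov chain with formation probability $\alpha_{ij}$, dissolution probability $\lambda_{ij}$ and lag-$h$ autocorrelation $\rho_{ij}^h$. The values $a_{ij}=0$ and $a_{ij}=\infty$ describe pairs that are never linked and always linked. TWHM is the case $a_{ij}=e^{\beta_{i,0}+\beta_{j,0}}$, and our $\boldsymbol\beta$ is the vector $\boldsymbol\beta_1$ of [11].

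The first proposition shows what happens when pair effects are ignored.

**Proposition 1.** *Let $b_{ij}\equiv b$, and let the off-diagonal entries of each row of $\mathbf a$ be a permutation of one non-constant list of finite numbers. For every $n$, the expected likelihood equations and the expected moment equations of TWHM are solved by node-constant parameters with retention odds $b^\dagger>b$. If half of the list equals $1$ and half equals $0$, then $b^\dagger=b+2/3$.*

With two snapshots, no method can remove this confounding.

**Proposition 2.** *Let $n=1$. For any $(\mathbf a,\boldsymbol\beta)$ and any $\boldsymbol\beta'\le\boldsymbol\beta$ coordinatewise, there is a random array $\mathbf a'$ such that the average of $P_{\mathbf a',\boldsymbol\beta'}$ over $\mathbf a'$ equals $P_{\mathbf a,\boldsymbol\beta}$.*

Hence, under one of $\boldsymbol\beta,\boldsymbol\beta'$ and some static structure, any estimator errs by at least $\|\boldsymbol\beta-\boldsymbol\beta'\|_\infty/2$ with probability at least $1/2$, however large the network is.

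## 3 Parameter Estimation

We write $\mathbf e_i$ for the $i$th unit vector. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants.

### 3.1 A convex moment estimator

Consider one pair in three snapshots. The paths $001$ and $010$ have probabilities $(1-\pi)(1-\alpha)\alpha$ and $(1-\pi)\alpha\lambda$. Their ratio is $1+b$, whatever the value of $a\in(0,\infty)$. To use all $n\ge2$ transitions, define
$$A_{ij}=\frac1n\sum_{1\le t<s\le n}(1-X^{t-1}_{ij})(X^s_{ij}-X^t_{ij}),\qquad
B_{ij}=\frac1n\sum_{1\le t<s\le n}(1-X^{t-1}_{ij})X^{s-1}_{ij}(1-X^s_{ij}).$$
For $n=2$ these are $2A_{ij}=I(001)-I(010)$ and $2B_{ij}=I(010)$.

**Lemma 1.** *For $n\ge2$ we have $w_{ij}:=\mathrm EA_{ij}=b_{ij}\,\mathrm EB_{ij}$, and*
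$$\tfrac n8\,\pi_{ij}(1-\pi_{ij})\rho_{ij}(1-\rho_{ij}^n)\le w_{ij}\le\tfrac n2\,\pi_{ij}(1-\pi_{ij})\rho_{ij}(1-\rho_{ij}^n).$$

We define $\widehat{\boldsymbol\beta}$ as the minimizer over $\mathbb R^p$ of
$$l(\mathbf x)=\sum_{i<j}\left\{B_{ij}e^{x_i+x_j}-A_{ij}(x_i+x_j)\right\},\tag{3.1}$$
and set it to zero if there is no unique minimizer. Since $B_{ij}\ge0$, the function $l$ is convex for every data set. Its stationarity equations are $\sum_je^{x_i}B_{ij}e^{x_j}=\sum_jA_{ij}$, so $\widehat{\boldsymbol\beta}$ scales a nonnegative matrix to given row sums. Pairs that never change state contribute nothing.

### 3.2 Consistency and inference

Put $w_i=\sum_jw_{ij}$, $w_{\min}=\min_iw_i$, $\mathbf D=\mathrm{diag}(w_i)$ and $\mathbf Q=\mathbf D+(w_{ij})$. Thus
$$\mathbf x^\top\mathbf Q\mathbf x=\sum_{i<j}w_{ij}(x_i+x_j)^2.$$
The matrix $\mathbf Q$ is singular exactly when the graph $\{0<a_{ij}<\infty\}$ has a bipartite component, counting isolated nodes as bipartite. In that case, adding a constant to $\boldsymbol\beta$ on one side of the component and subtracting it on the other leaves the law of the data unchanged. Otherwise $\boldsymbol\beta$ is the unique minimizer of $\mathrm E\,l$. We therefore assume that $\mathbf Q$ is invertible, and set
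$$R_i=(\mathbf Q^{-1})_{ii},\qquad\Gamma=\|\mathbf Q^{-1}\mathbf D\|_\infty,\qquad\mathbf P=(w_{ij}/w_i).$$
The number $\Gamma$ measures how close the network is to having a bipartite component.

**Lemma 2.** *(i) We have $\Gamma\ge1$, $\mathbf Q\succeq\mathbf D/\Gamma$, $1/w_i\le R_i\le\Gamma/w_i$ and $\|\mathbf Q^{-1}\mathbf e_i\|_\infty=R_i$.*

*(ii) If $\sum_j\min\{\mathbf P_{ij},(\mathbf P^2)_{ij}\}\ge\theta>0$ for all $i$, then $\mathbf Q$ is automatically invertible and $\Gamma\le3/(2\theta)$.*

*(iii) If $\mathbf Q\succeq\gamma\mathbf D$ with $\gamma>0$, then $\Gamma\le C\gamma^{-1}\log(\sum_iw_i/w_{\min})$.*

Part (ii) says that $\Gamma$ is bounded when friends overlap with friends of friends. For example, suppose the nodes fall into any number of communities, with the following properties:

- within a community, $w_{ij}\asymp\nu_i\nu_j$ for some node weights $\nu_i>0$;
- no node holds more than a third of the total weight $N$ of its community;
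- a fixed share of each $w_i$ comes from the community of $i$.

Then $\mathbf P_{ij}$ and $(\mathbf P^2)_{ij}$ are both at least of order $\nu_j/N$ for distinct nodes of one community, so $\Gamma$ is bounded. The communities need not be known or connected to each other.

Let $\Lambda=\max_{i<j}(1+b_{ij})^2/b_{ij}$. Put $\xi_{ij}=A_{ij}-b_{ij}B_{ij}$, and let $\boldsymbol\xi$ be the vector of row sums $\xi_i=\sum_j\xi_{ij}$.

**Theorem 1.** *Let $n\ge2$, $u\ge\log p$ and $\epsilon=(\Lambda u/w_{\min})^{1/2}$, and suppose that $\Gamma^2\epsilon\le c$. With probability at least $1-e^{-u}$, the function (3.1) has a unique minimizer, and*
$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le C\Gamma^{1/2}\epsilon,\qquad
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta-\mathbf Q^{-1}\boldsymbol\xi\|_\infty\le C\Gamma^{5/2}\epsilon^2.$$
*Moreover, $(\mathbf Q^{-1}\boldsymbol\xi)_i$ has mean zero and variance at most $C\Lambda R_i$.*

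The constants are absolute. In particular, degrees may differ by arbitrary factors, and autocorrelations may approach one, which condition (A1) of [11] excludes. The expansion also gives standard errors.

**Corollary 1.** *Let $n\ge2$ be fixed, let $\|\boldsymbol\beta\|_\infty$ and $\Gamma$ be bounded, and let $p\to\infty$. If $w_i^{1/2}\log p/w_{\min}\to0$, then*
$$\frac{\sum_jA_{ij}}{\big\{\sum_j(A_{ij}-e^{\widehat\beta_i+\widehat\beta_j}B_{ij})^2\big\}^{1/2}}\;(\widehat\beta_i-\beta_i)\ \xrightarrow{\ d\ }\ N(0,1).$$

If the expected degrees are comparable and the $\pi_{ij}$ are bounded away from one, the condition asks for degrees of larger order than $\log^2p$.

### 3.3 Optimality

The first lower bound applies to each static structure and each node separately.

**Theorem 2.** *Let $n\ge2$, and fix $(\mathbf a,\boldsymbol\beta)$ and a node $i$ with $R_i\le1$. There is $\boldsymbol\beta'$ with $\|\boldsymbol\beta'-\boldsymbol\beta\|_\infty\le R_i^{1/2}$ such that every estimator of the $i$th coordinate, even one that knows $\mathbf a$, errs by at least $cR_i^{1/2}$ with probability at least $1/4$ under $P_{\mathbf a,\boldsymbol\beta}$ or under $P_{\mathbf a,\boldsymbol\beta'}$.*

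For bounded $\boldsymbol\beta$, the leading term in Theorem 1 is therefore of optimal order at every node.

We next let persistence be arbitrarily weak or strong. Fix $\Gamma_0\ge2000$; this value is not optimized. Let $\mathcal P(d,\tau)$ be the set of pairs $(\mathbf a,\boldsymbol\beta)$ such that
$$\max_i\left|\beta_i-\tfrac12\log\tau\right|\le1,\qquad\min_i\sum_j\pi_{ij}(1-\pi_{ij})^2\ge d,\qquad\Gamma\le\Gamma_0.$$
The middle sum is an expected degree that discounts nearly permanent ties. When $a_{ij}$ is bounded, the mean lifetime $1/\lambda_{ij}$ of a tie is of order $1+\tau$. Define
$$r=\frac{1+\tau}{\tau}\sqrt{\frac{\log p}{d}}\;\max\left\{\sqrt{\frac{1+\tau}{n}},\ \frac{1+\tau}{n}\right\}.\tag{3.2}$$

**Theorem 3.** *There are constants $c,C$, depending only on $\Gamma_0$, such that the following holds for all $n\ge2$, $\tau>0$, $p\ge C$ and $1\le d\le p/C$.*

*(i) If $r\le c$, then*
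$$\sup_{\mathcal P(d,\tau)}P_{\mathbf a,\boldsymbol\beta}\big(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty>Cr\big)\le1/p.$$

*(ii) Every estimator $\widetilde{\boldsymbol\beta}$ satisfies*
$$\sup_{\mathcal P(d,\tau)}P_{\mathbf a,\boldsymbol\beta}\big(\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\ge c\min\{r,1\}\big)\ge1/2.$$
*If $n\ge1+\tau$, this remains true for estimators that know $\mathbf a$.*

Thus, as $p\to\infty$, uniformly consistent estimation over this class is possible if and only if $r\to0$.

The change at $n=1+\tau$ has a simple cause. In a short window, a few pairs that change quickly resemble many pairs that change slowly, as in the mover–stayer model [9]. To tell them apart one essentially needs pairs that change twice, and their proportion is of order $(n/\tau)^2$.

This loss is due to the unknown static structure. For the arrays used in the lower bound, an estimator that knows $\mathbf a$ attains (3.2) with the maximum replaced by its first entry, whenever that rate is small. See the remark at the end of Appendix A.7.

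### 3.4 The sparse case

We now specialize to TWHM.

**Corollary 2.** *Let $n\ge2$ and $a_{ij}=e^{\beta_{i,0}+\beta_{j,0}}$, with $\max_i\beta_{i,0}\le K$, $\|\boldsymbol\beta\|_\infty\le K$ and $\max_ie^{\beta_{i,0}}\le\frac13\sum_ie^{\beta_{i,0}}$. Let $d_{\min}$ be the smallest expected degree. There is a constant $C_K$ such that, if $nd_{\min}\ge C_K\log p$, then with probability at least $1-1/p$,*
$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le C_K\sqrt{\frac{\log p}{nd_{\min}}}.$$

Suppose that all edge probabilities are of order $\varrho$. This bound is then $\varrho^{-1/2}\sqrt{\log p/(np)}$, up to a constant. Corollary 2 of [11] bounds the error of the local MLE by
$$\varrho^{-2}\log\log(np)\sqrt{\frac{\log(np)}{np}}\left(1+\frac{\log(np)}{\sqrt p}\right).$$
That result also covers the static parameters, which we do not estimate.

## 4 An Entrywise Expansion for Random Matrix Scaling

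Theorem 1 follows from a result that does not involve Markov chains. Let $(W_{ij},Z_{ij})$, $i<j$, be independent pairs with $W_{ij}\ge0$, $\mathrm EW_{ij}=w_{ij}$ and $\mathrm EZ_{ij}=0$. The two members of a pair may be dependent. Define $\mathbf D$, $\mathbf Q$, $R_i$ and $\Gamma$ from $(w_{ij})$ as before, and let $\mathbf Z$ be the vector of row sums of $(Z_{ij})$. We assume the following condition.

**(S)** There is $L>0$ such that $Y=W_{ij}-w_{ij}$ and $Y=Z_{ij}$ both satisfy $\log\mathrm Ee^{zY}\le Lw_{ij}z^2$ for all $|z|\le1/L$ and all $i<j$.

**Theorem 4.** *Assume (S). Let $u\ge\log p$ and $\epsilon=(Lu/w_{\min})^{1/2}$, and suppose that $\Gamma^2\epsilon\le c$. With probability at least $1-e^{-u}$, the equations*
$$\sum_jW_{ij}e^{x_i+x_j}=\sum_j(W_{ij}+Z_{ij}),\qquad i=1,\dots,p,\tag{4.1}$$
*have a unique solution $\widehat{\mathbf x}\in\mathbb R^p$, and*
$$\|\widehat{\mathbf x}\|_\infty\le C\Gamma^{1/2}\epsilon,\qquad\|\widehat{\mathbf x}-\mathbf Q^{-1}\mathbf Z\|_\infty\le C\Gamma^{5/2}\epsilon^2.$$

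Random matrices scaled to prescribed margins are studied in [7, 15]. Here the margins are random, and the means $w_{ij}$ need no entrywise lower bound. The proof uses the leave-one-out method, as in work on ranking [4, 5]. Inverse Laplacians also govern the accuracy of node effects in [5, 14].

The next lemma verifies (S) for our statistics.

**Lemma 3.** *For all $n\ge2$, $a_{ij}\in[0,\infty]$ and $b_{ij}>0$, the variables $Y=B_{ij}-\mathrm EB_{ij}$ and $Y=\xi_{ij}/(1+b_{ij})$ satisfy*
$$\log\mathrm Ee^{zY}\le Cz^2\,\mathrm EB_{ij}\qquad\text{for }|z|\le c.$$

## 5 Summary and Discussion

The dynamic heterogeneity parameters of [11] can be estimated without the $\beta$-model and without non-convex optimization. Three snapshots suffice, and (3.2) describes when ignorance of the static structure slows the rate.

Some limits remain. Our optimality statements hold up to constants, and we do not claim semiparametric efficiency. The powers of $\Gamma$ are not claimed to be sharp, so nearly bipartite networks are not settled. Since $\Lambda$ is a maximum over pairs, reweighting may help when the $\beta_i$ are widely spread. Finally, the bounds assume independent pairs and a stationary start. The identity $\mathrm EA_{ij}=b_{ij}\mathrm EB_{ij}$ itself holds for any initial network, by (A.2) below.

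## Appendix A Technical Proofs

When only one pair is involved, we drop its indices and write $X_t=X^t_{ij}$, $\bar X_t=1-X_t$ and $\mathcal F_t=\sigma(X_0,\dots,X_t)$. We use the identities
$$\rho=b\lambda,\qquad1-\alpha=(1+b)\lambda,\qquad(1-\pi)(1-\rho)=\lambda,\qquad\varphi:=\pi\lambda=(1-\pi)\alpha.$$

### A.1 Proofs of Propositions 1 and 2

*Proposition 1.* Let $\langle\cdot\rangle$ denote the average over the pairs containing a given node. It is the same for every node. The averaged law of $(X_{t-1},X_t)$ is symmetric, so it is the two-time law of a stationary chain with
$$1-\alpha^\dagger=\frac{(1+b)\langle\lambda(1-\pi)\rangle}{\langle1-\pi\rangle},\qquad\lambda^\dagger=\frac{\langle\lambda\pi\rangle}{\langle\pi\rangle}.$$
As $a$ increases, $\lambda$ strictly decreases and $\pi$ strictly increases. Hence $\langle\lambda\pi\rangle<\langle\lambda\rangle\langle\pi\rangle$, and
$$1+b^\dagger:=(1-\alpha^\dagger)/\lambda^\dagger>1+b.$$
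This chain is an edge of TWHM with parameters $a^\dagger=\alpha^\dagger/\lambda^\dagger$ and $b^\dagger$.

At node-constant parameters, the expected likelihood and moment equations for a node depend on the true law only through the averaged law. Both hold when that law equals the fitted one. In the stated example,
$$1+b^\dagger=(1+b)(2+b)\left\{\frac1{3(2+b)}+\frac2{3(1+b)}\right\}=b+\frac53.\qquad\square$$

*Proposition 2.* The law of $(X_0,X_1)$ is determined by its common marginal mean $\pi$ and by $P(X_0=1,X_1=0)=\pi\lambda$. If $a\in\{0,\infty\}$, take $a'=a$. Otherwise put $\lambda'=1/(1+a+b')$ and $f=\lambda/\lambda'\le1$. Independently over pairs, let $a'$ equal $a$, $\infty$ or $0$ with probabilities $f$, $(1-f)\pi$ and $(1-f)(1-\pi)$. The mixture has marginal mean $\pi$, and it gives the path $10$ probability $f\pi\lambda'=\pi\lambda$. $\square$

### A.2 Proofs of Lemmas 1 and 2

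*Lemma 1.* By stationarity, $\mathrm E\bar X_0X_h=\pi(1-\pi)(1-\rho^h)$. For $s-t=h\ge1$ this gives
$$\mathrm E\bar X_{t-1}(X_s-X_t)=\rho\,\pi(1-\pi)(1-\rho^h),\qquad\mathrm E\bar X_{t-1}X_{s-1}\bar X_s=\lambda\,\pi(1-\pi)(1-\rho^h).$$
Therefore
$$\mathrm EA=b\,\mathrm EB=\frac{\pi(1-\pi)\rho}{n}\sum_{h=1}^{n-1}(n-h)(1-\rho^h).\tag{A.1}$$
By concavity, $\frac hn(1-\rho^n)\le1-\rho^h\le1-\rho^n$. The bounds follow because $\sum_h(n-h)h=(n^3-n)/6\ge n^3/8$ and $\sum_h(n-h)\le n^2/2$. $\square$

*Lemma 2.* (i) The matrix $\mathbf D^{-1}\mathbf Q=\mathbf I+\mathbf P$ is similar to $\mathbf D^{-1/2}\mathbf Q\mathbf D^{-1/2}$. Its eigenvalues lie in $(0,2]$ and average to one. The reciprocal of the smallest is at most $\Gamma$. This gives $\Gamma\ge1$, $\mathbf Q\succeq\mathbf D/\Gamma$ and $R_i\le\Gamma/w_i$. The bound $R_i\ge1/\mathbf Q_{ii}$ holds for every positive definite matrix.

The vector $\mathbf g=\mathbf Q^{-1}\mathbf e_i$ is the unique minimizer of $\mathbf x^\top\mathbf Q\mathbf x-2x_i$. Truncating its coordinates to $[-R_i,R_i]$ preserves $g_i$. It increases no $|g_j+g_k|$, because truncation is odd and 1-Lipschitz. So truncation leaves $\mathbf g$ unchanged.

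(ii) If $\mathbf y=(\mathbf I+\mathbf P)\mathbf x$, then $2\mathbf x=2\mathbf y-\mathbf P\mathbf y+(\mathbf P^2-\mathbf P)\mathbf x$. Since $\|\mathbf P^2-\mathbf P\|_\infty\le2(1-\theta)$, we get $2\theta\|\mathbf x\|_\infty\le3\|\mathbf y\|_\infty$.

(iii) Put $\mathbf M=(\mathbf I-\mathbf P)/2$, so that $(\mathbf I+\mathbf P)^{-1}=\frac12\sum_{k\ge0}\mathbf M^k$ and $\|\mathbf M\|_\infty\le1$. In the inner product defined by $\mathbf D$, the matrix $\mathbf M$ is self-adjoint with spectrum in $[0,1-\gamma/2]$. Hence
$$\|\mathbf M^k\|_\infty\le\min\Big\{1,\ \big(\textstyle\sum_iw_i/w_{\min}\big)^{1/2}(1-\gamma/2)^k\Big\}.$$
Summing over $k$ finishes the proof. $\square$

### A.3 Proof of Lemma 3

If $a\in\{0,\infty\}$, then $A=B=0$. Assume $0<a<\infty$ and put $\mu=\mathrm EB$. By Lemma 1,
$$\mu\ge\tfrac18n\varphi(1-\pi)(1-\rho^n)\ge\tfrac18n\varphi\lambda.$$

Call $V\ge0$ *$v$-small* if $\log\mathrm Ee^{yV}\le Cvy$ for $0\le y\le c$. Call $Y$ *$v$-concentrated* if $\log\mathrm Ee^{zY}\le Cvz^2$ for $|z|\le c$. We use three facts.

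- **(a)** By Cauchy–Schwarz, both properties pass to the sum of two variables that have them. If $V$ is $v$-small and $0\le q\le1$, then $qV$ is $qv$-small.
- **(b)** If $0\le V\le1$, then $V$ is $\mathrm EV$-small and $V-\mathrm EV$ is $\mathrm EV$-concentrated.
- **(c)** A sum $M$ of martingale differences bounded by one is $v$-concentrated if its predictable variation $\langle M\rangle$ is $v$-small.

For (c), the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathrm Ee^{2zM-4z^2\langle M\rangle}\le1$ for $|z|\le1/2$. Cauchy–Schwarz then gives $\mathrm Ee^{zM}\le(\mathrm Ee^{4z^2\langle M\rangle})^{1/2}$.

*Step 1: the variable $U=\sum_{s=1}^n(\alpha\bar X_{s-1}+\lambda X_{s-1})$ is $n\varphi$-small.*

We have $\mathrm EU=2n\varphi$. If $n(1-\rho)\le1$, then $U\le1$ and (b) applies.

Suppose that $n(1-\rho)>1$. The claim is symmetric in the two states, so we may assume $\pi\le1/2$. Then $\alpha\le2\varphi$ and $\pi=\varphi/\lambda\le2n\varphi$. For $0\le y\le1/2$, put $e^{-\theta}=1-y$, so that $e^\theta-1\le2y$. Checking the two values of $X_{s-1}$ gives
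$$\mathrm E\big(e^{\theta(X_s-X_{s-1})}\mid\mathcal F_{s-1}\big)\le\exp(2y\alpha-y\lambda X_{s-1}).$$
Iterating, and using $e^{\theta X_n}\ge1$, we obtain
$$\mathrm E\exp\Big(y\lambda\sum_sX_{s-1}\Big)\le e^{2yn\alpha}\,\mathrm Ee^{\theta X_0}\le e^{2y(n\alpha+\pi)}.$$
Since $U\le n\alpha+\lambda\sum_sX_{s-1}$, it follows that $\log\mathrm Ee^{yU}\le10n\varphi y$.

*Step 2: the compensator of $B$.* Put
$$\widetilde B=\frac\lambda n\sum_{1\le t<s\le n}\bar X_{t-1}X_{s-1},$$
which has mean $\mu$. We claim that $\widetilde B-\mu$ is $\mu$-concentrated, and hence that $\widetilde B$ is $\mu$-small. If $n(1-\rho)\le1$, then $\widetilde B\le n\lambda\le1$ and (b) applies.

Suppose that $n(1-\rho)>1$. Then $1-\rho^n\ge1/2$, so $\mu\ge n\varphi(1-\pi)/16$. Let $\mathcal F_{-1}$ be trivial. The Doob martingale of $\widetilde B$ has increments $h_s\{X_s-\mathrm E(X_s\mid\mathcal F_{s-1})\}$ for $s\ge0$, where
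$$h_s=\mathrm E(\widetilde B\mid\mathcal F_{s-1},X_s=1)-\mathrm E(\widetilde B\mid\mathcal F_{s-1},X_s=0).$$
Changing one coordinate of the path changes $\widetilde B$ by at most $\lambda$. Two chains started from $0$ and $1$ at time $s$, and driven by the same innovations, differ at time $s+k$ with probability $\rho^k$. Thus
$$|h_s|\le\lambda/(1-\rho)=1-\pi.$$
The conditional variances of $X_1,\dots,X_n$ sum to at most $U$, and $\mathrm{Var}(X_0)=\varphi/(1-\rho)\le n\varphi$. The predictable variation is therefore at most $(1-\pi)(n\varphi+U)$. This is $\mu$-small by Step 1 and (a), so the claim follows from (c).

*Step 3: the statistic $B$.* We have
$$B-\widetilde B=\sum_{s=1}^n\Big(\frac1n\sum_{t<s}\bar X_{t-1}\Big)X_{s-1}(\bar X_s-\lambda).$$
These are martingale differences bounded by one, with predictable variation at most $\widetilde B$. By (c), Step 2 and (a), the variable $B-\mu$ is $\mu$-concentrated.

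*Step 4: the residual $\xi$.* Put $T_s=\bar X_s(1+bX_{s-1})/(1+b)\in[0,1]$. For either value of $X_{s-1}$ we have $\mathrm E(T_s\mid\mathcal F_{s-1})=\lambda$. Put
$$H_s=\sum_{t<s}\bar X_{t-1}-(n-s)\bar X_{s-1}.$$
These weights are predictable, satisfy $|H_s|\le n$, and sum to zero on every path. Hence
$$-\frac{\xi}{1+b}=\frac1n\sum_{t<s}\bar X_{t-1}(T_s-T_t)=\sum_{s=1}^n\frac{H_s}n(T_s-\lambda).\tag{A.2}$$
If $X_{s-1}=1$, then $H_s=\sum_{t<s}\bar X_{t-1}$, and $T_s$ has conditional variance at most $\lambda$. If $X_{s-1}=0$, the conditional variance is $\alpha(1-\alpha)/(1+b)^2\le\alpha\lambda$.

The predictable variation in (A.2) is thus at most $\widetilde B+\lambda U$. It is $\mu$-small by Steps 1 and 2, because $n\varphi\lambda\le8\mu$. Fact (c) completes the proof. $\square$

### A.4 Proof of Theorem 4

Dividing all $W_{ij}$ and $Z_{ij}$ by $L$, we may assume that $L=1$. Write $\Delta_{ij}=W_{ij}-w_{ij}$ and $\|\mathbf x\|_{\mathbf D}^2=\mathbf x^\top\mathbf D\mathbf x$. Put $\eta=24\Gamma^{1/2}\epsilon$, and take $c$ small enough that $\eta\le1/2$.

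*Step 1: concentration.* Let $Y$ stand for either $\Delta$ or $Z$. For fixed coefficients $f_{jk}$, condition (S) and Chernoff's bound give, with probability at least $1-2e^{-4u}$,
$$\Big|\sum_{j<k}f_{jk}Y_{jk}\Big|\le4\Big(u\sum_{j<k}f_{jk}^2w_{jk}\Big)^{1/2}+4u\max|f_{jk}|.\tag{A.3}$$
Take $f_{jk}=g_j+g_k$ with $\mathbf g=\mathbf Q^{-1}\mathbf e_i$. Then $\sum f_{jk}^2w_{jk}=R_i$, and Lemma 2 gives $|f_{jk}|\le2R_i$ and $R_iu\le\Gamma\epsilon^2\le1$. Outside an event of probability $2pe^{-4u}$, we therefore have
$$\|\mathbf Q^{-1}\mathbf Z\|_\infty\le12\max_i(R_iu)^{1/2}\le\eta/2.\tag{A.4}$$

For independent symmetric random matrices $\mathbf M_k$ and $z>0$, Theorem 3.6 of [16] states that
$$P\Big\{\lambda_{\max}\Big(\sum_k\mathbf M_k\Big)\ge s\Big\}\le e^{-zs}\,\mathrm{tr}\exp\Big(\sum_k\log\mathrm Ee^{z\mathbf M_k}\Big).$$
Put $\mathbf v_{ij}=\mathbf D^{-1/2}(\mathbf e_i+\mathbf e_j)$ and $\mathbf M(Y)=\sum_{i<j}Y_{ij}\mathbf v_{ij}\mathbf v_{ij}^\top$. The summands have rank at most one, and $\|\mathbf v_{ij}\|_2^2\le2/w_{\min}$. For $|z|\le w_{\min}/2$, condition (S) gives
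$$\sum_{i<j}\log\mathrm Ee^{zY_{ij}\mathbf v_{ij}\mathbf v_{ij}^\top}\preceq\frac{2z^2}{w_{\min}}\mathbf D^{-1/2}\mathbf Q\mathbf D^{-1/2}\preceq\frac{4z^2}{w_{\min}}\mathbf I.$$
Take $z=\epsilon w_{\min}$ and $s=8\epsilon$, and apply the bound to $\pm\Delta$ and $\pm Z$. Outside an event of probability $4pe^{-4u}$, we get $\|\mathbf M(Y)\|_2\le8\epsilon$ for both choices of $Y$. The $k$th column of $\mathbf M(Y)$ then shows that
$$\Big|\sum_jY_{kj}\Big|\le8\epsilon w_k,\qquad\sum_j\frac{Y_{kj}^2}{w_j}\le64\epsilon^2w_k,\qquad\sum_jW_{kj}\le2w_k.\tag{A.5}$$

The equations (4.1) say that $\nabla F=0$, where
$$F(\mathbf x)=\sum_{i<j}\big\{W_{ij}e^{x_i+x_j}-(W_{ij}+Z_{ij})(x_i+x_j)\big\}.$$
We have $\nabla^2F(\mathbf 0)\succeq(\Gamma^{-1}-8\epsilon)\mathbf D\succeq\mathbf D/(2\Gamma)$. At any other point, the Hessian multiplies each $W_{ij}$ by the positive number $e^{x_i+x_j}$. So $F$ is strictly convex on $\mathbb R^p$, and $\nabla^2F\succeq\mathbf D/(6\Gamma)$ on the box $\mathcal B=\{\|\mathbf x\|_\infty\le\eta\}$. Let $\widehat{\mathbf x}$ minimize $F$ over $\mathcal B$.

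*Step 2: leaving one node out.* Let $F_k$ be $F$ without the terms that involve node $k$. Let $\mathbf x^{(k)}$ be the minimizer of $F_k$ over $\mathcal B$ with the smallest Euclidean norm. It is independent of $(\Delta_{kj})_j$. Applying (A.3) conditionally, we obtain, outside an event of probability $2pe^{-4u}$,
$$\Big|\sum_j\Delta_{kj}x^{(k)}_j\Big|\le C\epsilon\eta w_k\qquad\text{for all }k.\tag{A.6}$$
The excluded events have total probability at most $8pe^{-4u}\le e^{-u}$. The rest of the proof is deterministic.

Put $\mathbf q=\nabla(F-F_k)(\mathbf x^{(k)})$. Then
$$q_j=W_{kj}\big(e^{x^{(k)}_k+x^{(k)}_j}-1\big)-Z_{kj}\quad(j\ne k),\qquad q_k=\sum_{j\ne k}q_j.$$
By (A.5), $W_{kj}\le2w_j$, and so $\sum_jW_{kj}^2/w_j\le4w_k$. Together with the bounds for $Z$ in (A.5), this gives $\sum_{j=1}^pq_j^2/w_j\le C\eta^2w_k$.

Let $\mathbf h=\mathbf x^{(k)}-\widehat{\mathbf x}$. Optimality over $\mathcal B$ gives $\nabla F(\widehat{\mathbf x})^\top\mathbf h\ge0$ and $\nabla F_k(\mathbf x^{(k)})^\top\mathbf h\le0$. Therefore
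$$\frac{\|\mathbf h\|_{\mathbf D}^2}{6\Gamma}\le\big\{\nabla F(\mathbf x^{(k)})-\nabla F(\widehat{\mathbf x})\big\}^\top\mathbf h\le\mathbf q^\top\mathbf h\le C\eta w_k^{1/2}\|\mathbf h\|_{\mathbf D}.$$
Combining this with (A.5), (A.6) and Cauchy–Schwarz yields
$$\Big|\sum_j\Delta_{kj}\widehat x_j\Big|\le C\epsilon\eta w_k+8\epsilon w_k^{1/2}\|\mathbf h\|_{\mathbf D}\le C\Gamma\epsilon\eta w_k.\tag{A.7}$$

*Step 3: removing the constraint.* Write $\nabla F(\widehat{\mathbf x})=\mathbf Q\widehat{\mathbf x}-\mathbf Z+\boldsymbol\zeta$, where
$$\zeta_k=\sum_j\Delta_{kj}(\widehat x_k+\widehat x_j)+\sum_jW_{kj}\big(e^{\widehat x_k+\widehat x_j}-1-\widehat x_k-\widehat x_j\big).$$
By (A.5) and (A.7), $|\zeta_k|\le C(\Gamma\epsilon\eta+\eta^2)w_k\le C\Gamma\epsilon\eta w_k$. Hence, if $c$ is small enough,
$$\|\mathbf Q^{-1}\boldsymbol\zeta\|_\infty\le C\Gamma^2\epsilon\eta\le\eta/2.$$
By (A.4), the point $\bar{\mathbf x}=\mathbf Q^{-1}(\mathbf Z-\boldsymbol\zeta)$ lies in $\mathcal B$. Since $\nabla F(\widehat{\mathbf x})=\mathbf Q(\widehat{\mathbf x}-\bar{\mathbf x})$, optimality gives
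$$0\le\nabla F(\widehat{\mathbf x})^\top(\bar{\mathbf x}-\widehat{\mathbf x})=-(\widehat{\mathbf x}-\bar{\mathbf x})^\top\mathbf Q(\widehat{\mathbf x}-\bar{\mathbf x}).$$
Thus $\widehat{\mathbf x}=\bar{\mathbf x}$ and $\nabla F(\widehat{\mathbf x})=0$. Strict convexity gives uniqueness. Finally, $\|\widehat{\mathbf x}\|_\infty\le\eta$ and $\|\widehat{\mathbf x}-\mathbf Q^{-1}\mathbf Z\|_\infty\le C\Gamma^2\epsilon\eta$, which are the stated bounds. $\square$

### A.5 Proofs of Theorem 1 and its corollaries

*Theorem 1.* Take $W_{ij}=b_{ij}B_{ij}$ and $Z_{ij}=\xi_{ij}$. We have $(1+b_{ij})^2\mathrm EB_{ij}\le\Lambda w_{ij}$ and $1+b_{ij}\le\Lambda$. So Lemma 3 gives (S) with $L=C\Lambda$. The equations $\nabla l(\boldsymbol\beta+\mathbf x)=0$ are exactly (4.1), and Theorem 4 applies.

Condition (S) also gives $\mathrm{Var}(\xi_{ij})\le2Lw_{ij}$. By independence,
$$\mathrm{Var}(\mathbf g^\top\boldsymbol\xi)\le C\Lambda\,\mathbf g^\top\mathbf Q\mathbf g\qquad\text{for all }\mathbf g\in\mathbb R^p.\tag{A.8}$$
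Taking $\mathbf g=\mathbf Q^{-1}\mathbf e_i$ proves the last claim. $\square$

*Corollary 1.* Constants here may depend on $n$ and on the bounds for $\|\boldsymbol\beta\|_\infty$ and $\Gamma$. The hypothesis implies $w_{\min}/\log^2p\to\infty$. Theorem 1 with $u=\log p$ gives
$$\widehat\beta_i-\beta_i=(\mathbf Q^{-1}\boldsymbol\xi)_i+o_P(w_i^{-1/2}).$$
Put $\mathbf g=\mathbf Q^{-1}\mathbf e_i-\mathbf e_i/w_i$, so that $(\mathbf Q\mathbf g)_j=-w_{ij}/w_i$. Since $\mathbf Q^{-1}\preceq\Gamma\mathbf D^{-1}$ and $w_{ij}\le n$,
$$\mathbf g^\top\mathbf Q\mathbf g\le\Gamma\sum_j\frac{w_{ij}^2}{w_i^2w_j}\le\frac C{w_iw_{\min}}.$$
By (A.8), $\widehat\beta_i-\beta_i=\xi_i/w_i+o_P(w_i^{-1/2})$.

In (A.2), the weight $H_s$ is a nonnegative integer when $X_{s-1}=1$, so $H_s^2\ge H_s$ there. As $1-\lambda\ge b/(1+b)$, each pair satisfies
$$\mathrm{Var}(\xi)\ge(1+b)^2(1-\lambda)\,\mathrm EB/n\ge w/n.$$
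Thus $v_i:=\mathrm{Var}(\xi_i)\asymp w_i\to\infty$. The $\xi_{ij}$ are independent and bounded, so $\xi_i/v_i^{1/2}$ is asymptotically standard normal by Lindeberg's theorem.

Chebyshev's inequality gives $\sum_j\xi_{ij}^2/v_i\to1$ and $\sum_jA_{ij}/w_i\to1$ in probability. Finally, since $B_{ij}\le n$ and $\widehat{\boldsymbol\beta}$ is uniformly consistent,
$$\sum_j\big(e^{\widehat\beta_i+\widehat\beta_j}-b_{ij}\big)^2B_{ij}^2\le o_P(1)\sum_jB_{ij}=o_P(v_i).$$
Slutsky's theorem finishes the proof. $\square$

*Corollary 2.* By Lemma 1, $w_{ij}\asymp na_{ij}\asymp n\pi_{ij}$, with constants depending on $K$. The example after Lemma 2, with a single community, shows that $\Gamma$ is bounded. Apply Theorem 1 with $u=\log p$. $\square$

### A.6 Proof of Theorem 2

Put $\boldsymbol\beta'=\boldsymbol\beta+c_0R_i^{-1/2}\mathbf Q^{-1}\mathbf e_i$ with $c_0\le1/2$. By Lemma 2,
$$\|\boldsymbol\beta'-\boldsymbol\beta\|_\infty=\beta_i'-\beta_i=c_0R_i^{1/2}.$$
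Consider a pair with $0<a<\infty$, and write $b'=be^\delta$, so that $|\delta|\le1$. Then
$$\frac\alpha{\alpha'}=\frac\lambda{\lambda'}=1+\rho(e^\delta-1)\in[e^{-1},e],\qquad\min\{1-\alpha',1-\lambda'\}\ge\rho'\ge\rho/e.$$
The Kullback–Leibler divergence between Bernoulli laws satisfies $\mathrm{kl}(x,y)\le(x-y)^2/\{y(1-y)\}$. The initial laws agree, so the divergence between the two path laws is
$$n\big\{(1-\pi)\,\mathrm{kl}(\alpha,\alpha')+\pi\,\mathrm{kl}(\lambda,\lambda')\big\}\le Cn\varphi\rho\,\delta^2\le Cw\,\delta^2.$$
The last step uses $w=b\,\mathrm EB\ge n\varphi\rho/8$. Pairs with $a\in\{0,\infty\}$ contribute nothing.

Summing over pairs, the total divergence is at most $C(\boldsymbol\beta'-\boldsymbol\beta)^\top\mathbf Q(\boldsymbol\beta'-\boldsymbol\beta)=Cc_0^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator then errs by at least $c_0R_i^{1/2}/2$ with probability at least $1/4$ under one of the two laws. $\square$

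### A.7 Proof of Theorem 3

*Part (i).* For every pair,
$$\rho\ge(1-\pi)\frac b{1+b},\qquad1-\rho^n\ge\frac12\min\Big\{1,\frac n{1+b}\Big\}.$$
On $\mathcal P(d,\tau)$, Lemma 1 therefore gives
$$w_{\min}\gtrsim\frac{nd\tau}{1+\tau}\min\Big\{1,\frac n{1+\tau}\Big\},\qquad\text{while}\qquad\Lambda\lesssim\frac{(1+\tau)^2}\tau.$$
With $u=\log p$ we get $\epsilon\lesssim r$, and Theorem 1 applies.

*Part (ii).* Let $\delta=c_1\min\{r,1\}$, where $c_1\le\log2$ is small. Put $\boldsymbol\beta^{(0)}=\frac12(\log\tau)\mathbf 1$ and $\boldsymbol\beta^{(k)}=\boldsymbol\beta^{(0)}+\delta\mathbf e_k$ for $k=1,\dots,p$. Write
$$\lambda=\frac1{2+\tau},\qquad\lambda'=\frac1{2+\tau e^\delta}=(1-v)\lambda.$$
Then
$$0\le v\le\frac{2\delta\tau}{1+\tau},\qquad\mathrm{kl}(\lambda',\lambda)\le2\lambda v^2.\tag{A.9}$$
A pair with $a=1$ starts from a fair coin. Independently of that coin, it switches state at each step with probability $1/(2+b)$, independently over steps.

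*Admissible arrays.* Let $m$ be an integer with $64d\le m\le p$. Divide the nodes into groups of sizes between $m$ and $2m$, and put $a_{ij}=0$ between groups. Call an array with entries in $\{0,1,\infty\}$ *admissible* if, in addition, any two nodes of one group have at least $m/8$ common neighbours in the graph $\{a_{ij}=1\}$.

We check that an admissible array and any $\boldsymbol\beta^{(k)}$ form a member of $\mathcal P(d,\tau)$. Each node has at least $m/8$ neighbours, so $\sum_j\pi_{ij}(1-\pi_{ij})^2\ge m/64\ge d$.

For $a=1$, raising $b$ by a factor of at most two multiplies $\rho$ by a factor in $[1,2]$. It multiplies $1-\rho^h=(1-\rho)\sum_{l<h}\rho^l$ by a factor in $[1/2,1]$. By (A.1), the nonzero weights $w_{ij}$ thus differ by a factor of at most two. On the edges of the graph we get $\mathbf P_{ij}\ge1/(4m)$ and $(\mathbf P^2)_{ij}\ge1/(128m)$. Lemma 2(ii) applies with $\theta=1/1024$ and gives $\Gamma\le1536$.

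*Case $n\ge1+\tau$.* Take $m=\lceil64d\rceil$ and $a_{ij}=1$ within groups. This array is admissible. Let $P_k=P_{\mathbf a,\boldsymbol\beta^{(k)}}$. At most $2m$ pairs have different laws under $P_k$ and $P_0$, so by (A.9),
$$\mathrm{KL}(P_k\|P_0)\le4mn\lambda v^2\le\frac{Cdn\tau^2\delta^2}{(1+\tau)^3}\le Cc_1^2\log p.$$

*Case $n<1+\tau$.* Now $\tau>1$ and $n\lambda<1$. Take $m=\lceil C_2\max\{d,\log p\}\rceil$ with $C_2\ge64$ large. Under hypothesis $k\in\{0,\dots,p\}$, draw the within-group entries of $\mathbf a$ independently. Let $a_{ij}=1$ with probability
$$f_{ij}=\frac{2+b_{ij}}{2(2+\tau)}\in[1/2,1],$$
where $b_{ij}$ is computed from $\boldsymbol\beta^{(k)}$. Otherwise let $a_{ij}$ be $0$ or $\infty$ with equal probabilities.

The number of common neighbours of two nodes in a group stochastically dominates $\mathrm{Bin}(m-2,1/4)$. By Hoeffding's inequality, the array is admissible with probability at least $1-p^2e^{-cm}\ge1-1/p$. Let $P_k$ be the law of the data after averaging over $\mathbf a$. The pairs remain independent under $P_k$.

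Consider a within-group pair with $1/(2+b)=\lambda_*\in\{\lambda,\lambda'\}$, and let $S$ be its number of switches. Given $S$, the law of its path does not depend on $\lambda_*$. Since $f\lambda_*=\lambda/2$, for $s\ge1$ we have
$$P(S=s)=f\binom ns\lambda_*^s(1-\lambda_*)^{n-s}=\frac{n\lambda}2\cdot\frac1s\cdot\binom{n-1}{s-1}\lambda_*^{s-1}(1-\lambda_*)^{n-s}.$$
So $S$ can be generated as follows. With probability $n\lambda/2$, draw $T\sim\mathrm{Bin}(n-1,\lambda_*)$, and then report $T+1$ with probability $1/(T+1)$. In all other cases, report $0$.

Only the law of $T$ depends on $\lambda_*$. By the data processing inequality and (A.9), the divergence for this pair is at most
$$\frac{n\lambda}2(n-1)\,\mathrm{kl}(\lambda',\lambda)\le(n\lambda v)^2.$$
In the present case $d(n\lambda)^2r^2\le4\log p$. Hence
$$\mathrm{KL}(P_k\|P_0)\le2m(n\lambda v)^2\le C\big\{d(n\lambda)^2+\log p\big\}\delta^2\le Cc_1^2\log p.$$

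*Conclusion.* In both cases $m\le p$, by the conditions on $p$ and $d$. Fano's inequality states that any test among $P_1,\dots,P_p$ has average error probability at least
$$1-\frac{\max_k\mathrm{KL}(P_k\|P_0)+\log2}{\log p}.$$
This exceeds $3/4$ for small $c_1$ and large $p$. The vectors $\boldsymbol\beta^{(k)}$ are $\delta$-separated in $\ell_\infty$. So for some $k$, the estimator errs by at least $\delta/2$ with $P_k$-probability at least $3/4$.

Discarding inadmissible arrays costs at most $1/p$. Some member of $\mathcal P(d,\tau)$ therefore has error probability at least $1/2$. In the first case the array is the same under all hypotheses, so the bound also holds when it is known. $\square$

**Remark.** Suppose that an admissible array is known. On the pairs with $a_{ij}=1$, replace $(A_{ij},B_{ij})$ in (3.1) by $(n-2S_{ij},S_{ij})$, where $S_{ij}\sim\mathrm{Bin}(n,1/(2+b_{ij}))$ counts switches. Discard the other pairs.

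Then $W_{ij}=b_{ij}S_{ij}$ and $Z_{ij}=n-(2+b_{ij})S_{ij}$ satisfy (S) with $L=C\Lambda$ and $w_{ij}=n\rho_{ij}$. For $\max_i|\beta_i-\frac12\log\tau|\le1$, these weights are comparable. So $\Gamma$ is bounded as above, and $w_{\min}\gtrsim nd\tau/(1+\tau)$. Theorem 4 gives the rate
$$\frac{1+\tau}\tau\sqrt{\frac{(1+\tau)\log p}{nd}}$$
whenever this quantity is below a small constant, as claimed in Section 3.3.
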